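# Rounds of Interaction in Locally Private Additive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimax rate of additive regression under $\varepsilon$-local differential privacy depends on the number of rounds of interaction. The components are $s$-Hölder functions of $m$ variables each, and the design density is unknown but bounded above and below. With $n$ users, $r$ rounds and a fixed number $p\ge2$ of components, the minimax squared error is $(n\varepsilon^2)^{-2s/(2m+\max\{2s,\,m/r\})}$ up to logarithmic factors. Each further round strictly improves the exponent until $r=\lceil m/(2s)\rceil$. When $p$ grows, interaction matters at every smoothness level: accurate estimation in $r$ rounds takes $p^{2+1/r}/\varepsilon^2$ users, again up to logarithmic factors. In our protocol each user speaks once, while the lower bounds allow every user to speak in every round.

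## 1 Introduction

Consider $n$ users, of whom the $i$-th holds a pair $(X_i,Y_i)$ satisfying
$$Y_i=f(X_i)+\xi_i .\tag{1}$$
The covariate $X_i=(X_i^{(1)},\dots,X_i^{(p)})$ consists of $p$ blocks in $[0,1]^m$, and $\xi_i$ is centered noise. A server wants to estimate $f$, but it sees only messages that the users have randomized to protect their data.

### 1.1 Additive Models

We study regression functions of the form
$$f(x)=f_0+\sum_{k=1}^p f_k(x^{(k)}),\qquad f_0\in\mathbb R,\quad \int f_k=0 .\tag{2}$$
The classical additive model has $m=1$. Without privacy and for fixed $p$, such a function can be estimated at the rate of a single component (Stone, 1985).

When the blocks are dependent, the components cannot be fitted separately. Backfitting (Buja et al., 1989; Mammen et al., 1999) and stochastic gradient methods (Zhang and Simon, 2022; Chen and Klusowski, 2024) deal with the dependence by repeatedly evaluating the residuals of the current fit. If the data stay with the users, each such evaluation costs a round of communication.

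### 1.2 Local Privacy and Interaction

For many problems, including density estimation, one round of private messages already attains the optimal rate (Duchi et al., 2018). The partitioning regression estimators of Berrett et al. (2021) and Györfi and Kroll (2022) also use one round. For other problems interaction is essential (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020; Butucea et al., 2023).

Smith et al. (2017) asked how much interaction locally private learning requires, and proved lower bounds on the number of rounds for a restricted class of optimization algorithms. We answer this question for additive regression, with no restriction on the algorithm.

### 1.3 Contributions

- **The rate for every number of rounds.** For fixed $p\ge2$, the $r$-round minimax risk is $(n\varepsilon^2)^{-\alpha_r}$ up to logarithms, where
$$\alpha_r=\frac{2s}{2m+\max\{2s,\;m/r\}} .\tag{3}$$

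- **The dependence on the number of components.** For every $s$ and $m$, the sample size at which accurate estimation becomes possible is $p^{2+1/r}/\varepsilon^2$, up to logarithms. In particular, $r+1$ rounds are polynomially better than $r$ rounds for every $r$, even with smooth univariate components.

- **Techniques.** The protocol runs $r$ backfitting steps on random test functions and uses the results to finish the fit offline. The lower bound hides a chain of random functions in the design. It then shows that one round multiplies the information about the remaining part of the chain by at most a signal-to-noise ratio.

**Organization.** Section 2 sets up the problem and Section 3 describes the protocol. Section 4 states the results and compares them with earlier work. Section 5 lists what remains open. All proofs are in Section 6.

**Notation.** We write $N=n\varepsilon^2$ and assume $0<\varepsilon\le1$, $N\ge2$ and $p\ge2$. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of Lebesgue measure. The Euclidean norm is $|\cdot|$. The positive constants $c$ and $C$ may change between lines. They depend only on $s,m,r$ and the density bounds $C_1,C_2$ below.

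## 2 Preliminaries

### 2.1 Function Spaces

Let $\|\cdot\|_{C^s}$ be the usual Hölder norm on $[0,1]^m$, which dominates the supremum norm. Let $\mathcal F$ be the class of functions (2) with
$$f_0^2+\sum_{k=1}^p\|f_k\|_{C^s}^2\le1 .$$
This normalization keeps $\|f\|\le1$ as $p$ grows.

Let $S_\ell$ be the space of functions on $[0,1]^m$ that are polynomials of degree at most $\lfloor s\rfloor$ on each dyadic cube of side $2^{-\ell}$. For a resolution $L$, put
$$J=2^{mL},\qquad D=pJ,\qquad D_\ell=p2^{m\ell},\qquad \delta=2^{-sL}.$$
Let $\mathcal H$ be the space of functions (2) with components in $S_L$, and let $\Pi$ be the orthogonal projection onto it. The nested spaces $S_0\subset\dots\subset S_L$ give an orthogonal decomposition $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_L$, with projections $\Pi_\ell$. Centered functions of different blocks are orthogonal, so Taylor's theorem gives
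$$\|f-\Pi f\|\le C\delta,\qquad \|\Pi_\ell f\|\le C2^{-s\ell}\qquad(f\in\mathcal F).\tag{4}$$

We also use the norm
$$\|v\|_*=\max\Big\{\|v\|,\ \max_{1\le k\le p}\|v_k\|_\infty\Big\}.$$
Fix an orthonormal basis of each $\mathcal H_\ell$ whose elements depend on at most one block. For $\ell\ge1$, take each element to be supported on one cube of side $2^{1-\ell}$. A *probe of level $\ell$* is the sum $\omega$ of these basis functions with independent random signs. It satisfies
$$\mathbb E[\omega\langle\omega,v\rangle]=\Pi_\ell v,\qquad \|\omega\|_*\le C\sqrt{D_\ell}.$$
A *full probe* is a sum of independent probes of all levels. It has the same two properties with $\Pi$ and $D$ in place of $\Pi_\ell$ and $D_\ell$.

### 2.2 Assumptions

**Assumption 1.** The pairs $(X_i,Y_i)$ are i.i.d. and satisfy (1) with $f\in\mathcal F$. The noise satisfies $\mathbb E[\xi\mid X]=0$ and $\mathbb E[e^{|\xi|/3}\mid X]\le2$.

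**Assumption 2.** The covariate has a density $w$ on $[0,1]^{mp}$ with $C_1\le w\le C_2$, for fixed constants $0<C_1<1<C_2$.

**Assumption 3.** The protocol has $r$ rounds. The transcript $\mathcal T_t$ consists of a public random seed and all messages of rounds $1,\dots,t$. In round $t$, a user $i$ holding the data point $o$ independently sends a message $z_{i,t}$ with density $\kappa_{i,t}(\cdot\mid o,\mathcal T_{t-1})$. For all $i$, $t$, all transcripts and all data points $o,o'$,
$$\prod_{u\le t}\kappa_{i,u}(z_{i,u}\mid o,\mathcal T_{u-1})\le e^\varepsilon\prod_{u\le t}\kappa_{i,u}(z_{i,u}\mid o',\mathcal T_{u-1}).$$

Assumption 2, with constants independent of $p$, is the design condition of Chen and Klusowski (2024). The density is unknown and need not be smooth. Assumption 3 is fully interactive $\varepsilon$-local privacy. Protocols in which each user speaks once are a special case, and $r=1$ is the non-interactive model with public randomness.

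The object of study is
$$R_r=\inf\ \sup\ \mathbb E\|\hat f-f\|^2 .$$
The infimum is over protocols satisfying Assumption 3 and estimators $\hat f(\mathcal T_r)$. The supremum is over distributions satisfying Assumptions 1 and 2. Measuring the error in $L^2(w)$ changes $R_r$ only by a constant factor.

## 3 Random-Probe Backfitting

Define $G$ on $\mathcal H$ by $Gv=\Pi(wv)$. The population least squares fit solves $Gv=\Pi(wf)$. Split $\mathcal H$ into the constants and the $p$ centered blocks, and write
$$G=\Lambda+K,$$
where $\Lambda$ is the block-diagonal part. The operator $\Lambda$ depends only on the marginal densities $w_k$, and it is cheap to estimate. The operator $K$ carries the dependence between blocks.

**Private queries.** Fix $q=\max\{4,\log n\}$ and an orthonormal basis $\{\chi\}$ of $S_L$ whose elements are each supported on one cube. For $v\in\mathcal H$ and a tolerance $\tau\le1$, the query $Q_\tau(v)$ uses $p$ groups of $\lceil Cq^4JD/(\tau\varepsilon)^2\rceil$ new users.

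A user in group $k$ clips $v(X)$ at $\pm Cq\|v\|_*$ and multiplies it by the vector $(\chi(X^{(k)}))_\chi$. That vector has $\ell_1$ norm at most $C\sqrt J$. The user adds independent Laplace noise of scale $Cq\|v\|_*\sqrt J/\varepsilon$ to each entry, which makes the message $\varepsilon$-private.

The average message of group $k$ is the coefficient vector of a function $\hat g_k\in S_L$. The answer is
$$Q_\tau(v)=\int\hat g_1+\sum_{k=1}^p\Big(\hat g_k(x^{(k)})-\int\hat g_k\Big),$$
which estimates $Gv$. One query uses at most
$$Cq^4D^2/(\tau\varepsilon)^2\ \text{ users.}\tag{5}$$
The query $Q_\tau(Y)$ is defined in the same way, with $Y$ in place of $v(X)$ and $1$ in place of $\|v\|_*$.

**The equation to be solved.** Given an estimate $\hat\Lambda$ of $\Lambda$, put
$$A=\hat\Lambda^{-1}G-I,\qquad \hat A_\tau(v)=\hat\Lambda^{-1}Q_\tau(v)-v .$$
We use the identity
$$\big(I-(-A)^r\big)v=\sum_{j=0}^{r-1}(-A)^j\hat\Lambda^{-1}Gv .\tag{6}$$
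At $v=\Pi f$, the right side can be estimated in $r$ rounds. To solve for $v$, the server must then apply $A^r$ to functions that it did not know during the interaction. It prepares for this by applying $A^r$ to random probes.

Let $\tau_\ell=D_\ell^{-1/(2r)}$, $k_\ell=\lceil Bq\,4^{s(L-\ell)}\rceil$ and $T=\lceil Cq\rceil$, where $B$ is a large constant. Steps 1–3 run in parallel on disjoint sets of users.

1. *Marginals.* In round 1, run the query for $v\equiv1$ with tolerance $c\tau_L$ and with the polynomial degree doubled. Call the group averages $\hat w_k$. Define $\hat\Lambda$ like $\Lambda$, with $\hat w_k$ in place of $w_k$. If it is singular, output $0$.

2. *Response.* Compute $z_0=\hat\Lambda^{-1}Q_\delta(Y)$ and $z_j=\hat A_\delta(z_{j-1})$ for $1\le j<r$. Put $z=\sum_{j<r}(-1)^jz_j$.

3. *Probes.* To *propagate* a probe $\omega$ of level $\ell$, set $y_0=\omega$ and $y_t=\hat A_{\tau_\ell}(y_{t-1})$ for $1\le t\le r$. For each $i\le T$, propagate $k_\ell$ new probes of every level $\ell$, and define
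$$M_i(v)=\sum_{\ell=0}^L\frac1{k_\ell}\sum_{\omega\text{ of level }\ell}y_r\,\langle\omega,v\rangle .$$
If $r$ is odd, put $M_i'=0$. If $r$ is even, also propagate $k_L$ new full probes with tolerance $\tau_L$, query $\hat\Lambda^{-1}\omega$ in round 2, and define
$$M_i'(v)=\frac1{k_L}\sum_{\omega}y_r\Big(\big\langle Q_\delta(\hat\Lambda^{-1}\omega),v\big\rangle-\langle\omega,z_0\rangle\Big).$$

4. *Offline iteration.* Starting from $\hat f_0=0$, with a small constant step size $\gamma$, compute
$$\hat f_i=\hat f_{i-1}-\gamma\Big(\hat f_{i-1}-(-1)^rM_i(\hat f_{i-1})-z+M_i'(\hat f_{i-1})\Big),\qquad i\le T.\tag{7}$$
Output the projection $\hat f$ of $\hat f_T$ onto the unit ball of $L^2$.

No query in round 1 depends on $\hat\Lambda$, so the protocol has exactly $r$ rounds. The term $M_i'$ is needed because $I-A^r$ can be singular when $r$ is even.

Random probes and power iterations are standard in numerical linear algebra (Hutchinson, 1989; Halko et al., 2011; Hardt and Price, 2014). Step 4 is a stochastic gradient iteration on a truncated additive expansion. We analyze it through a one-step recursion for the mean squared error, as Chen and Klusowski (2024) do for their estimator.

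## 4 Main Results

### 4.1 Minimax Rates

**Theorem 4.1.** *Under Assumptions 1 and 2, with a suitable $L$, the protocol of Section 3 uses at most $n$ users, satisfies Assumption 3, and has*
$$\mathbb E\|\hat f-f\|^2\le C(\log n)^8\Big(\frac{p^{2+1/r}}N\Big)^{\alpha_r}.$$
*If $n$ is too small to run it with $L=0$, the same bound holds for $\hat f=0$.*

**Theorem 4.2.** *Let $\lambda=\min\{p,\log N\}$. Then*
$$R_r\ \ge\ \frac c{\lambda^{2r+1}}\min\Big\{1,\frac{p^{2+1/r}}N\Big\}^{\frac{2s}{2m+m/r}} .\tag{8}$$
*Moreover, with a constant that does not depend on $r$,*
$$R_r\ \ge\ \frac c\lambda\min\Big\{1,\frac{p^2}N\Big\}^{\frac s{s+m}} .\tag{9}$$

The smaller of the exponents in (8) and (9) is $\alpha_r$. This gives the rate for fixed $p$.

**Corollary 4.3.** *For fixed $p\ge2$ and every $s,m,r$, with constants that also depend on $p$,*
$$cN^{-\alpha_r}\le R_r\le CN^{-\alpha_r}(\log n)^8 .$$
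*The best exponent available with any amount of interaction is $s/(s+m)$. It is attained in $r$ rounds if and only if $r\ge m/(2s)$.*

When $2sr\le m$, Theorem 4.1 and (8) also match in $p$, up to logarithms. For arbitrary $s$, they locate the sample size at which the risk becomes small. Indeed, $N\le p^{2+1/r}$ implies $\lambda\le3\log p$.

**Corollary 4.4.** *Fix $s,m,r$. For all large $p$, the smallest $n$ for which $R_r\le(\log p)^{-2r-2}$ satisfies*
$$\frac{p^{2+1/r}}{\varepsilon^2}\le n\le\frac{p^{2+1/r}}{\varepsilon^2}\log^C(p/\varepsilon).$$

We describe the ideas informally before the proofs. In dimension $D$, one round of private queries has a signal-to-noise ratio of about $N/D^2$.

For the upper bound, a probe has squared norm up to $D$, but its image under $K$ has norm of order one. Each round therefore divides the squared norm of the propagated probe by the signal-to-noise ratio, until that norm is of order one. For the lower bound, each round multiplies the information about a hidden $D$-dimensional vector by at most the same ratio. Both arguments lead to the threshold
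$$(N/D^2)^r\asymp D,\qquad\text{that is,}\qquad N\asymp D^{2+1/r}.$$

**Remark 4.5.** The need for interaction comes from the unknown design. If $w$ is known, then (4), (5) and Lemma 6.1 show that the one-round estimator $G^{-1}Q_\delta(Y)$, projected onto the unit ball, matches (9) up to logarithms.

### 4.2 Comparisons with Prior Results

#### 4.2.1 Comparisons with Private Nonparametric Regression

For unstructured Hölder regression in dimension $d$ with $s\le1$, Györfi and Kroll (2022) obtain the optimal exponent $s/(s+d)$ in one round. Applied to (2), this gives $s/(s+mp)$. The exponent $\alpha_r$ is strictly larger for every $r\ge1$ and $p\ge2$.

By analogy with Stone (1985), one would expect the single-component exponent $s/(s+m)$. Corollary 4.3 shows that this is correct exactly when at least $m/(2s)$ rounds are available.

#### 4.2.2 Comparisons with Known Separations

Butucea et al. (2023) show that interaction improves the rate for estimating a quadratic functional. There, two rounds already attain the optimal exponent among sequentially interactive protocols. Auddy et al. (2026) separate interactive from non-interactive linear regression when servers hold different covariates, which is a different privacy model. Joseph et al. (2020) separate $r$ from $r+1$ rounds using pointer-chasing problems constructed for each $r$.

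Corollary 4.4 gives all of these consecutive separations, with matching upper and lower bounds, within one standard regression model. Table 1 shows an example.

| Rounds | Exponent $\alpha_r$ for $s=1$, $m=6$ | Threshold for $n\varepsilon^2$, any $s$ and $m$ |
|---|---|---|
| $1$ | $1/9$ | $p^3$ |
| $2$ | $2/15$ | $p^{5/2}$ |
| $3$ | $1/7$ | $p^{7/3}$ |
| $r\ge4$ | $1/7$ | $p^{2+1/r}$ |

*Table 1. The effect of additional rounds, up to logarithmic factors.*

Our lower bound uses several earlier ideas. Revealing one link per round comes from pointer chasing (Nisan and Wigderson, 1993). Geometric growth of information appears in the lower bounds of Simchowitz et al. (2018) for matrix–vector queries. The trace bound for private channels is in the spirit of Acharya et al. (2020), and the covering bound on mutual information follows Yang and Barron (1999). The bound (9) is of a known type (Duchi and Rogers, 2019), and we include its short proof.

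The new steps are a design density that hides the chain while keeping the regression model exactly additive (Lemma 6.5), and an information growth bound that holds for arbitrary private messages (Lemmas 6.6 and 6.7).

## 5 Discussion and Conclusion

We have found the minimax exponent of locally private additive regression for every fixed number of rounds, together with the sample size threshold in the number of components.

Three questions remain open. We have not optimized the logarithmic factors. When $p$ grows polynomially and $2sr>m$, our bounds identify the threshold but not the exact decay of the risk beyond it. Finally, the protocol uses the value of $s$, and adaptation to unknown smoothness may require further rounds.

## 6 Proofs

### 6.1 The Upper Bound

We may assume $D\le n$ and $\delta^{-2}\le n$, since otherwise (5) exceeds $n$ at $\tau=\delta$. We analyze the protocol *without clipping*. The first lemma shows that this changes the output only with probability $n^{-2}$.

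**Lemma 6.1.** *Without clipping, $Q_\tau(v)=Gv+\zeta$, where, conditionally on everything that precedes the query,*
$$\mathbb E\zeta=0,\qquad \|\langle\zeta,h\rangle\|_{L^q}\le\frac{\tau\|v\|_*\|h\|}{\sqrt D}\quad(h\in\mathcal H).$$
*The same holds for $Q_\tau(Y)$, with $\Pi(wf)$ and $1$ in place of $Gv$ and $\|v\|_*$. With probability at least $1-n^{-2}$, no user's value exceeds its clipping level.*

*Proof.* Under Lebesgue measure the components of $v$ are independent and centered. They are bounded by $\|v\|_*$ and have total variance at most $\|v\|_*^2$. By Bernstein's inequality and $w\le C_2$, the variable $v(X)$ has sub-exponential norm at most $C\|v\|_*$. In the same way, $Y$ has sub-exponential norm at most $C$. Each user therefore clips with conditional probability at most $n^{-3}$.

Unbiasedness is immediate. Put $\tilde h_1=h_0+h_1$ and $\tilde h_k=h_k$ for $k>1$. Then $\sum_k\|\tilde h_k\|^2=\|h\|^2$ and $\|\tilde h_k\|_\infty\le C\sqrt J\|\tilde h_k\|$.

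Let $n'$ be the group size. A user in group $k$ contributes to $\langle\zeta,h\rangle$ an independent centered term of sub-exponential norm at most
$$Cq\|v\|_*\sqrt J\,\|\tilde h_k\|/(\varepsilon n').$$
The squared sub-exponential norm of such a sum is at most $C$ times the sum of the squared norms. Hence
$$\|\langle\zeta,h\rangle\|_{L^q}\le Cq^2\|v\|_*\|h\|\sqrt{J/(\varepsilon^2n')},$$
and the choice of $n'$ gives the claim. ∎

For a random element $y$ of $\mathcal H$, define a weak and a strong moment:
$$\mathsf W(y)=\sup_{\|h\|\le1}\|\langle y,h\rangle\|_{L^q},\qquad \mathsf S(y)=\big\|\,\|y\|_*\big\|_{L^q}.$$

**Lemma 6.2.**

(a) *The spectra of $G$ and $\Lambda$ lie in $[C_1,C_2]$, and $\|\Lambda^{-1}v\|_*\le C\|v\|_*$.*

(b) *For every random $y$, we have $\mathsf S(y)\le C\sqrt D\,\mathsf W(y)$ and $\mathsf S(Ky)\le C\,\mathsf W(y)$. Also, $\|\Pi(wf)\|_*\le C$.*

(c) *With probability at least $1-n^{-2}$, the following hold. The operator $\hat\Lambda-\Lambda$ has norm at most $\tau_L$ for both $\|\cdot\|$ and $\|\cdot\|_*$. The spectrum of $\hat\Lambda$ lies in $[C_1/2,2C_2]$. For all $v$, $\|\hat\Lambda^{-1}v\|_*\le C\|v\|_*$.*

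*Proof.* (a) The spectral bounds follow from Assumption 2. Let $V$ be multiplication by $w_k$ followed by projection onto $S_L$. It acts cube by cube, on polynomial spaces of bounded dimension, with spectrum in $[C_1,C_2]$. Hence $V^{-1}$ is bounded in the supremum norm. On block $k$,
$$\Lambda^{-1}g=V^{-1}(g-t),\qquad t=\frac{\langle V^{-1}g,1\rangle}{\langle V^{-1}1,1\rangle},\qquad |t|\le C\|g\|,$$
which proves the bound.

(b) View each $\bar\chi=\chi-\int\chi$ as a function of any one of the $p$ blocks. There are at most $CD$ such functions, and
$$\|v\|_*\le\|v\|+C\sqrt J\max_{\bar\chi}|\langle v,\bar\chi\rangle|.\tag{10}$$
Since $q\ge\log D$, a maximum over $CD$ variables costs only a constant factor in $L^q$. Minkowski's inequality gives $\big\|\|Uy\|\big\|_{L^q}\le\|U\|_{\rm HS}\mathsf W(y)$ for any fixed operator $U$. Taking $U=I$ proves the first bound.

For the second bound, the nonzero entries of $K$ are $\langle w,hh'\rangle$, where $h$ and $h'$ are basis elements from different blocks. Here the constants count as a block. These products are orthonormal over unordered pairs, so Bessel's inequality gives
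$$\|K\|_{\rm HS}^2\le2\|w\|^2\le C.$$
If $\bar\chi$ belongs to block $k$, then $K\bar\chi$ is a projection of $\int w\bar\chi\,dx^{(k)}$. Hence $\|K\bar\chi\|\le C_2\int|\bar\chi|\le C/\sqrt J$. Now apply (10) to $Ky$ and use the symmetry of $K$.

Finally, $\int|f|\,dx^{(-k)}\le\|f_k\|_\infty+\|f\|\le2$, where the integral is over the other blocks. So $|\langle wf,\bar\chi\rangle|\le C/\sqrt J$, and (10) gives the last bound.

(c) The function $\mathbb E\hat w_k$ is the projection of $w_k$ onto piecewise polynomials of doubled degree. It has the same integral as $w_k$ against any product of two elements of $S_L$. On block $k$, the operator $\hat\Lambda-\Lambda$ is therefore multiplication by $\hat w_k-\mathbb E\hat w_k$, followed by a projection that is bounded in both norms.

The calculation in Lemma 6.1 bounds each coefficient of this difference by $Cc\tau_L/\sqrt D$ in $L^q$. Hence $\max_k\|\hat w_k-\mathbb E\hat w_k\|_\infty$ has $L^q$ norm at most $Cc\tau_L$. By Markov's inequality, it exceeds $e^2$ times this value with probability at most $n^{-2}$. Take $c$ small, and use (a) and a Neumann series. ∎

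From now on we condition on a value of $\hat\Lambda$ satisfying (c). The next lemma shows that propagation removes almost all of the norm of a probe.

**Lemma 6.3.** *Every propagated probe satisfies $\mathbb E[y_r\mid\omega]=A^r\omega$ and $\mathsf S(y_r)\le C\sqrt q$.*

*Proof.* Treat a full probe as having level $\ell=L$. We have
$$y_t=Ay_{t-1}+\hat\Lambda^{-1}\zeta_t,\qquad A=\hat\Lambda^{-1}K+\hat\Lambda^{-1}(\Lambda-\hat\Lambda),$$
where $\zeta_t$ is conditionally centered. This gives the mean.

By Lemma 6.1, $\mathsf W(\zeta_t)\le\tau_\ell\mathsf S(y_{t-1})/\sqrt D$. Lemma 6.2 and $\tau_L\le\tau_\ell\le1$ then give
$$\mathsf W(y_t)\le C\,\mathsf W(y_{t-1}),\qquad \mathsf S(y_t)\le C\,\mathsf W(y_{t-1})+C\tau_\ell\,\mathsf S(y_{t-1}).$$
Khintchine's inequality gives $\mathsf W(y_0)\le\sqrt q$, and $\mathsf S(y_0)\le C\sqrt{D_\ell}$. Therefore
$$\mathsf S(y_r)\le C\big(\sqrt q+\tau_\ell^r\sqrt{D_\ell}\big)\le C\sqrt q. \qquad ∎$$

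**Proof of Theorem 4.1.** Write $\bar f=\Pi f$ and $e_i=\hat f_i-\bar f$.

*The response.* Lemmas 6.1 and 6.2 give $\mathsf S(z_j)\le C$ by induction. Each query in Step 2 therefore has mean squared error at most $C\delta^2$. By (4), $\|\Pi(wf)-G\bar f\|\le C\delta$. Hence
$$\mathbb E\|z_j-A^j(I+A)\bar f\|^2\le C\delta^2\qquad(0\le j<r).\tag{11}$$

*The mean of a step.* Condition on $z_0,\dots,z_{r-1}$ and on everything used in the first $i-1$ iterations. Let $r'$ be the odd element of $\{r,r+1\}$. By Lemma 6.3, $\mathbb EM_i(v)=A^rv$. For even $r$, the two factors in each summand of $M_i'$ are independent given $\omega$, so
$$\mathbb EM_i'(v)=A^r\big((I+A)v-z_0\big).$$
The bracket in (7) therefore has conditional mean $(I+A^{r'})e_{i-1}+\beta$, where
$$\beta=\big(I-(-A)^r\big)\bar f-z+\mathbf 1_{\{r\text{ even}\}}A^r\big((I+A)\bar f-z_0\big).$$
By (6) and (11), $\mathbb E\|\beta\|^2\le C\delta^2$.

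*The variance of a step.* By Cauchy–Schwarz, Lemma 6.3 and $q\ge4$, a probe of level $\ell$ satisfies
$$\mathbb E\|y_r\|^2\langle\omega,v\rangle^2\le Cq\|\Pi_\ell v\|^2.$$
Using independence and (4), the conditional variance of $M_i(\hat f_{i-1})$ is at most
$$Cq\sum_\ell\frac{\|\Pi_\ell\hat f_{i-1}\|^2}{k_\ell}\le\frac CB\Big(\|e_{i-1}\|^2+(L+1)\delta^2\Big).$$
The scalar factor in a summand of $M_i'(v)$ has $L^4$ norm at most $C\|(I+A)v-z_0\|+C\delta\|v\|$. So the conditional variance of $M_i'(\hat f_{i-1})$ is at most
$$\frac CB\Big(\|e_{i-1}\|^2+\delta^2+\|(I+A)\bar f-z_0\|^2\Big).$$

*The recursion.* The operator $I+A=\hat\Lambda^{-1}G$ is self-adjoint for the inner product $\langle\cdot,\hat\Lambda\,\cdot\rangle$, and its spectrum lies in $[c,C]$. Since $r'$ is odd, the same is true of $I+A^{r'}$. For a small constant $\gamma$, the operator $I-\gamma(I+A^{r'})$ thus has norm at most $1-\vartheta$ for the corresponding norm $\|\cdot\|_{\hat\Lambda}$, with a constant $\vartheta>0$. This norm is equivalent to $\|\cdot\|$.

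For $B$ large enough, Young's inequality and the bounds above give
$$\mathbb E\|e_i\|_{\hat\Lambda}^2\le(1-\vartheta/2)\,\mathbb E\|e_{i-1}\|_{\hat\Lambda}^2+C(L+1)\delta^2 .$$
Since $L\le Cq$ and $\delta^2\ge1/n$, we obtain $\mathbb E\|\hat f_T-f\|^2\le Cq\delta^2$. Projection onto the unit ball does not increase the error and bounds it by $2$. The exceptional events of Lemmas 6.1 and 6.2 therefore add at most $8n^{-2}$.

*The number of users.* By (5), propagating a probe of level $\ell$ takes at most $Cq^4D^2D_\ell^{1/r}/\varepsilon^2$ users. The whole protocol takes at most
$$\frac{Cq^4D^2}{\varepsilon^2}\,T\Big(\sum_\ell k_\ell D_\ell^{1/r}+k_L\delta^{-2}\Big)\le\frac{Cq^7p^{2+1/r}}{\varepsilon^2}\,2^{L(2m+\max\{2s,\,m/r\})}.$$
Choose the largest $L$ for which the right side is at most $n$. Then
$$\delta^2\le C(q^7p^{2+1/r}/N)^{\alpha_r},$$
and the theorem follows because $\alpha_r<1$. If there is no such $L$, the claimed bound exceeds $1$ for large $C$, so $\hat f=0$ satisfies it. ∎

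### 6.2 The Lower Bounds

We first construct smooth random functions whose variance is the same at every point. Let $J=n_0^m$ for an integer $n_0\ge2$, and put $p_0=\lfloor p/2\rfloor$. In this subsection,
$$D=2p_0J,\qquad \Omega=[-\sqrt3,\sqrt3]^D.$$

**Lemma 6.4.** *There is a linear map $v\mapsto\varphi_v$ from $\mathbb R^D$ to additive functions of $p_0$ blocks, with centered components and no intercept, that has the following properties.*

(a) *For all $u\in\mathbb R^D$, we have $c|u|^2/D\le\|\varphi_u\|^2\le C|u|^2/D$.*

(b) *If $v$ is uniform on $\Omega$, then $\mathbb E\varphi_v(x)=0$ and $\mathbb E\varphi_v(x)^2=1$ for every $x$.*

(c) *For $v\in\Omega$, each component of $\varphi_v$ has supremum norm at most $C/\sqrt p$ and Hölder norm at most $CJ^{s/m}/\sqrt p$.*

(d) *For $v\in\Omega$, $u\in\mathbb R^D$ and $t\in\mathbb R$, we have $\int e^{t\varphi_v}\le e^{Ct^2}$ and $\int e^{\pm\varphi_v}\varphi_u^2\le C|u|^2/D$.*

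*Proof.* Take a smooth even function $\beta\ge0$, supported on $[-3/4,3/4]$ and equal to $1$ on $[-1/4,1/4]$, with $\sum_{i\in\mathbb Z}\beta(t-i)^2=1$. Its Fourier transform is real and positive at $0$. The transform has second moment zero because $\beta''(0)=0$, so it vanishes at some $t_0>0$.

For $i\in(\mathbb Z/n_0\mathbb Z)^m$, consider the function
$$\cos\big(t_0(n_0x_1-i_1)\big)\prod_{l=1}^m\beta(n_0x_l-i_l)$$
and the same function with sine in place of cosine. Periodize both to $[0,1]^m$, and call the resulting $2J$ functions $\psi_j$. They have integral zero and bounded overlap, and $\sum_j\psi_j^2\equiv1$. Define
$$\varphi_v(x)=p_0^{-1/2}\sum_{k\le p_0}\sum_jv_{kj}\psi_j(x^{(k)}).$$
Parts (b), (c) and the upper bound in (a) follow directly. On the cube $|n_0x-i|_\infty\le1/4$, only the two functions indexed by $i$ are nonzero, and they are linearly independent there. This gives the lower bound in (a).

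The first bound in (d) is Hoeffding's lemma. For the second, normalize $e^{\pm\varphi_v}dx$ to a probability measure. It is a product measure whose factors have densities $1+O(p^{-1/2})$. Under it, the components $g_k$ of $\varphi_u$ are independent, with means $O(p^{-1/2}\|g_k\|)$ and second moments $O(\|g_k\|^2)$. Their sum has second moment at most $C\sum_k\|g_k\|^2$. ∎

**The hard distributions.** Take $v=(v_0,\dots,v_r)\in\Omega^{r+1}$. Let $\varphi_t$ denote $\varphi_{v_t}$, evaluated on the first $p_0$ blocks when $t$ is even and on the next $p_0$ blocks when $t$ is odd. For a large constant $C_0$ and a small constant $c_0$, set
$$b=C_0\sqrt\lambda,\qquad\rho=c_0/b^2,\qquad a=c_0J^{-s/m}/b .$$
Let $\theta_0=1$, $\theta_{r+1}=0$ and
$$\theta_j=\rho(\theta_{j-1}+\theta_{j+1}),\qquad1\le j\le r.\tag{12}$$
Since $\rho\le1/4$, the right side defines a contraction of $[0,1]^r$. The system therefore has a solution in $[0,1]^r$, and this solution satisfies $\theta_r\ge\rho^r$. Define
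$$f=a\sum_{t=0}^r\theta_t\varphi_t,\qquad \mu_j=\sum_{M}\ \prod_{\{t-1,t\}\in M}(-\rho\,\varphi_{t-1}\varphi_t).$$
The sum is over all matchings $M$ of the path $0,1,\dots,j$, including the empty matching. We put $\mu_{-1}=1$.

Let $P_0$ be Lebesgue measure for $x$ times the uniform law on $y\in\{\pm1\}$. Put
$$\Delta(x,y)=\mu_r(x)\big(1+yf(x)\big)-1,\qquad\mathcal G=\Big\{x:\max_t|\varphi_t(x)|\le b\Big\}.$$
Let $\tilde P_v$ equal $(1+\Delta)P_0$ on $\{x\in\mathcal G\}$. Outside $\mathcal G$, let it have Lebesgue measure for $x$ and set $y=f(x)$. The data law $P_v$ is $\tilde P_v$ normalized to mass one.

On $\mathcal G$ we have $|f|\le1$ and $|\mu_r-1|\le Cc_0$. Thus $P_v$ has regression function $f$ and noise bounded by $2$. By Lemma 6.4(c), it satisfies Assumptions 1 and 2 when $c_0$ is small.

Let $\eta$ be the total variation norm of $\tilde P_v-(1+\Delta)P_0$. If $\lambda=p$, then $\mathcal G^c$ is empty. Otherwise, Lemma 6.4(d) and Cauchy–Schwarz give $\eta\le Ce^{-cb^2}$. In both cases, for any prescribed constant $c_1>0$, a large enough $C_0$ ensures
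$$\eta\le c_1/N.\tag{13}$$

A *monomial* is a product $\prod_{t\in S}F_t$ with $F_t\in\{\varphi_t,\varphi_t^2-1\}$. We call it *linked at $j$* if $\max S=j$ and $j-1\in S$. The next lemma is the reason for using matchings.

**Lemma 6.5.** *We have $\Delta=\Delta_0+\dots+\Delta_r$, where $\Delta_0=a(1-\rho\theta_1)y\varphi_0$. For $j\ge1$, $\Delta_j$ is a sum of at most $C$ monomials linked at $j$, each multiplied by $1$ or $y$ and by a coefficient of size at most $a+\rho$. In particular, $\sum_j\|\Delta_j\|_{L^2(P_0)}\le1/40$ when $c_0$ is small.*

*Proof.* The largest vertex of a nonempty matching is matched to its predecessor. So all terms of $\mu_r-1$ are linked.

A term of $\mu_rf/a$ is the term of a matching $M$ times $\theta_i\varphi_i$. If $M$ covers $i$, write $\varphi_i^2=(\varphi_i^2-1)+1$. The first part has the same index set as $M$, so it is linked. The second part deletes $i$ and leaves its partner unmatched.

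Every remaining term is thus a matching term times one unmatched factor $\varphi_j$. It fails to be linked only when that matching lies in $\{0,\dots,j-2\}$. For $j\ge1$, such terms arise in three ways: $i=j$ was uncovered, or $i=j-1$ was matched to $j$, or $i=j+1$ was matched to $j$. Every matching of $\{0,\dots,j-2\}$ occurs once in each way. These terms therefore sum to
$$(\theta_j-\rho\theta_{j-1}-\rho\theta_{j+1})\,\varphi_j\,\mu_{j-2},$$
which vanishes by (12). For $j=0$ they give $\Delta_0$.

The norm bound holds because each monomial has $L^2$ norm at most $C$, by Lemma 6.4(d). ∎

A linked monomial is a tensor product of two independent centered random functions. Such products satisfy the following concentration bound.

**Lemma 6.6.** *Let $v,v'$ be independent and uniform on $\Omega$. Let $\Phi,\Phi'$ be $\sigma$-Lipschitz maps from $\Omega$ into Hilbert spaces, with mean zero. Let $U$ be an operator on the tensor product with $\|U\|_{\rm HS}^2\le S$ and $\|U\|_{\rm op}^2\le S/k$, where $k\ge1$. Then, with probability at least $1-3e^{-k}$,*
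$$\|U(\Phi(v)\otimes\Phi'(v'))\|^2\le C\sigma^4Sk .$$

*Proof.* The uniform law on $\Omega$ is the image of a standard Gaussian under a $C$-Lipschitz map. Hence a $1$-Lipschitz function has variance at most $C$, and it exceeds its mean by $C\sqrt k$ with probability at most $e^{-k}$. Applying the variance bound to each coordinate gives
$$\mathbb E\|V\Phi(v)\|^2\le C\sigma^2\|V\|_{\rm HS}^2$$
for every operator $V$. The same holds for $\Phi'$.

Let $U_v=U(\Phi(v)\otimes\cdot\,)$. The last display gives
$$\mathbb E\|U_v\|_{\rm op}\le\mathbb E\|U_v\|_{\rm HS}\le C\sigma\sqrt S.$$
As functions of $v$, $\|U_v\|_{\rm HS}$ is $\sigma\sqrt S$-Lipschitz and $\|U_v\|_{\rm op}$ is $\sigma\sqrt{S/k}$-Lipschitz. With probability at least $1-2e^{-k}$, therefore,
$$\|U_v\|_{\rm HS}\le C\sigma\sqrt{Sk},\qquad\|U_v\|_{\rm op}\le C\sigma\sqrt S .$$
Given $v$, with probability at least $1-e^{-k}$,
$$\|U_v\Phi'(v')\|\le C\sigma\big(\|U_v\|_{\rm HS}+\sqrt k\,\|U_v\|_{\rm op}\big).$$
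Combining these bounds proves the lemma. ∎

Now let $v_0,\dots,v_r$ be independent and uniform on $\Omega$, and run any protocol on data from $P_v$. Write $v_{<t}$ and $v_{\ge t}$ for the corresponding subvectors, and define the mutual information
$$\mathcal I_t=I\big(v_{\ge t}\,;\ \mathcal T_t,\,v_{<t}\big),\qquad\mathcal I_0=0.$$

**Lemma 6.7.** *For $1\le t\le r$,*
$$1+\mathcal I_t\le C\Big(\log N+\frac N{D^2}\Big)(1+\mathcal I_{t-1}).$$

*Proof.* Norms and inner products in this proof are those of $L^2(P_0)$. Let $Z$ denote the messages of round $t$. By the chain rule and the independence of the $v_j$,
$$\mathcal I_t\le\mathcal I_{t-1}+I(v_{\ge t};Z\mid\mathcal T_{t-1},v_{<t}).\tag{14}$$

*Step 1: a quadratic bound on the divergence.* Fix $\mathcal T_{t-1}$ and a user. Let $u(o)$ be the product of that user's earlier message densities, normalized so that $P_0u=1$. Let $\kappa(z\mid o)$ be the current message density. Put
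$$\pi(z)=P_0[u\,\kappa(z\mid\cdot)],\qquad g_z=\frac{u\,\kappa(z\mid\cdot)}{\pi(z)}-u .$$
By Assumption 3, both terms of $g_z$ lie in $[e^{-\varepsilon},e^\varepsilon]$. Hence $|g_z|\le3\varepsilon$. Also, $P_0g_z=0$.

For a signed measure $P$ within $1/10$ of $P_0$ in total variation norm, define
$$\pi_P(z)=\frac{P[u\,\kappa(z\mid\cdot)]}{Pu}=\pi(z)\Big(1+\frac{Pg_z}{Pu}\Big).$$
This is a probability density lying between $\pi/2$ and $3\pi/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives, for two such measures,
$$\mathrm{KL}(\pi_P\,\|\,\pi_{P'})\le C\int\big((P-P')g_z\big)^2\pi(dz)+C\varepsilon^2\big((P-P')u\big)^2 .$$

Let $\mathbf Q_P$ be the product of the laws $\pi_P$ over all users. The likelihood of a transcript factorizes over users. Given $v$ and $\mathcal T_{t-1}$, their data are therefore independent, with laws proportional to $u\tilde P_v$. So $Z$ has conditional law $\mathbf Q_{\tilde P_v}$.

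Define the positive operator
$$H=\sum_{\text{users}}\Big(\int g_z\otimes g_z\,\pi(dz)+\varepsilon^2u\otimes u\Big),\qquad\operatorname{tr}H\le17N .$$
It depends only on $\mathcal T_{t-1}$. By (13), every $\Delta'$ with $\|\Delta'\|\le1/20$ satisfies
$$\mathrm{KL}\big(\mathbf Q_{\tilde P_v}\,\|\,\mathbf Q_{(1+\Delta')P_0}\big)\le C\|H^{1/2}(\Delta-\Delta')\|^2+C.\tag{15}$$

*Step 2: covering the leading directions.* For $k\ge1$, let $E_k$ be the span of $k$ leading eigenvectors of $H$. Let $U_k$ be $H^{1/2}$ composed with the projection onto $E_k^\perp$. Then
$$\|U_k\|_{\rm HS}^2\le17N,\qquad\|U_k\|_{\rm op}^2\le17N/k.$$
Take an $N^{-1/2}$-net of the ball of radius $1/40$ in $E_k$, with at most $N^k$ points.

Put $\Delta_{<t}=\sum_{j<t}\Delta_j$ and $\Delta_{\ge t}=\Delta-\Delta_{<t}$. Choose $k$ with probability $2^{-k}$, and then choose $h$ uniformly from its net. Let $\bar{\mathbf Q}$ be the resulting mixture of the laws $\mathbf Q_{(1+\Delta_{<t}+h)P_0}$. It depends only on $(\mathcal T_{t-1},v_{<t})$, so the last term of (14) is at most $\mathbb E\,\mathrm{KL}(\mathbf Q_{\tilde P_v}\|\bar{\mathbf Q})$.

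The divergence from a mixture is at most the divergence from any component plus the logarithm of the inverse weight of that component. For each $k$, use the net point nearest to the projection of $\Delta_{\ge t}$ onto $E_k$. Then (15) gives
$$I(v_{\ge t};Z\mid\mathcal T_{t-1},v_{<t})\le C\,\mathbb E\,\Xi,\qquad\Xi=\min_{k\ge1}\big\{k\log N+\|U_k\Delta_{\ge t}\|^2\big\}.\tag{16}$$

*Step 3: change of measure.* Let $\mathbb P'$ be the law under which $v_{\ge t-1}$ is independent of $(\mathcal T_{t-1},v_{<t-1})$, with the same marginals as before. The divergence of the true law from $\mathbb P'$ is $\mathcal I_{t-1}$.

Under $\mathbb P'$, take a monomial linked at some $j\ge t$, and condition on everything except $v_{j-1}$ and $v_j$. These two vectors are then independent and uniform, and $U_k$ is fixed. Grouping the factors by parity writes the monomial as $\Phi(v_{j-1})\otimes\Phi'(v_j)$, with the two factors depending on disjoint blocks.

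Both factors have mean zero by Lemma 6.4(b). They are also $C/\sqrt D$-Lipschitz. Indeed, changing the argument by $d$ changes the factor by $\varphi_d$ times a polynomial of bounded degree in boundedly many functions $\varphi_{v'}$ with $v'\in\Omega$. The square of this polynomial is at most $C\sum_{v'}\cosh\varphi_{v'}$, so Lemma 6.4(d) applies.

Multiplication by $y$ is an isometry of $L^2(P_0)$. Lemma 6.6 and a union bound over the monomials therefore give
$$\mathbb P'\big(\|U_k\Delta_{\ge t}\|^2>CkN/D^2\big)\le Ce^{-k}\qquad(k\ge1).$$
With $\nu=\log N+N/D^2$, it follows that $\mathbb P'(\Xi>Ck\nu)\le Ce^{-k}$ for every $k$. Hence $\mathbb E'\exp(c\,\Xi/\nu)\le C$. The Donsker–Varadhan inequality yields
$$\mathbb E\,\Xi\le C\nu(1+\mathcal I_{t-1}).$$
Combine this with (14) and (16). ∎

**Proof of Theorem 4.2.** *The bound (8).* Lemma 6.7 gives
$$\mathcal I_r\le C(\log N+N/D^2)^r.$$
Choose the smallest $n_0\ge2$ for which $D\ge C_3N^{r/(2r+1)}$, where $C_3$ is a large constant. Then
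$$\mathcal I_r\le D,\qquad J\le C\max\{1,N^{r/(2r+1)}/p\}.$$

The conditional differential entropy of $v_r$ given $(\mathcal T_r,v_{<r})$ is thus at least $D(\log(2\sqrt3)-1)$. The Gaussian law maximizes entropy for a given second moment. So every estimator $\hat v$ based on $(\mathcal T_r,v_{<r})$ satisfies $\mathbb E|\hat v-v_r|^2\ge cD$.

Given $\hat f$, define $\hat v$ by projecting
$$\frac1{a\theta_r}\Big(\hat f-a\sum_{t<r}\theta_t\varphi_t\Big)$$
onto the linear space of possible functions $\varphi_r$. Lemma 6.4(a) gives
$$\mathbb E\|\hat f-f\|^2\ge c\,a^2\theta_r^2\ge c\,a^2\rho^{2r}\ge c\,\lambda^{-2r-1}J^{-2s/m}.$$
Substituting the bound on $J$ proves (8).

*The bound (9).* Use the same construction with a single function and no matchings. Thus $f=a\varphi_v$ and $\Delta=ay\varphi_v$, and now $v$ is uniform on $\{\pm1\}^D$. No constant in this construction depends on $r$.

Let $u_i$ be the product of all message densities of user $i$, normalized so that $P_0u_i=1$. Then $|u_i-1|\le2\varepsilon$. The likelihood ratio of the transcript under $v'$ against $v$ is $\prod_iL_i$, where
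$$L_i=\frac{P_{v'}u_i}{P_vu_i}\in[e^{-1},e].$$
Each $L_i$ is itself the likelihood ratio for changing only the data law of user $i$. Hence $\mathbb E_vL_i=1$, and so $\mathbb E_v[-\log L_i]\le C\,\mathbb E_v(L_i-1)^2$.

Suppose that $v'$ differs from $v$ only in coordinate $j$, and let $\mathbf e_j$ be the $j$-th unit vector. The divergence between the two transcript laws is then at most
$$Ca^2\sum_i\mathbb E_v\langle u_i-1,\,y\varphi_{\mathbf e_j}\rangle_{L^2(P_0)}^2+CN\eta^2 .$$
By Lemma 6.4(a), $\sum_j\langle h,y\varphi_{\mathbf e_j}\rangle^2\le C\|h\|^2/D$ for every $h\in L^2(P_0)$. The average of the divergence over $j$ is therefore at most
$$Ca^2N/D^2+CN\eta^2.$$

Choose the smallest $n_0\ge2$ with $J^{2+2s/m}\ge N/p^2$. For small $c_0$ and $c_1$, this average is at most $1/8$. Assouad's lemma, Pinsker's inequality and Lemma 6.4(a) give
$$\mathbb E\|\hat f-f\|^2\ge ca^2\ge c\,\lambda^{-1}J^{-2s/m},$$
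which proves (9). ∎
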